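# On the Limits of Learning Disjunctive Record Matching Packages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of finding a record matching package that is a disjunction of $s$ conjunctions of similarity thresholds and has high recall under a precision constraint. Arasu, Götz, and Kaushik proposed a greedy algorithm for this problem without a recall guarantee. We ask by what factor the permitted error rate (one minus precision) must be inflated before a constant fraction of the optimal recall can be guaranteed.

For a fixed even number $d\ge4$ of similarity dimensions, we determine the exponent of this factor under a planted clique hypothesis. Given all labels, a randomized polynomial-time algorithm achieves inflation $O(s^{1-2/d+\delta})$ for any fixed $\delta>0$. Under the hypothesis, none achieves $s^{1-2/d-\delta}$, even when precision is monotone in similarity. For odd $d\ge5$ our bounds leave a gap.

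We also give an unconditional analysis of the greedy algorithm with exactly solved steps. On monotone instances, constant inflation suffices for $d\le3$. For $d\ge4$ the threshold is exactly $s$: below it, the greedy recall can be an arbitrarily small fraction of the optimum.

**Categories and Subject Descriptors:** H.2 [Database Management]: Systems

**General Terms:** Algorithms, Theory

**Keywords:** Record Matching, Precision Constraints, DNF, Lower Bounds

## 1. INTRODUCTION

A record matching package decides from $d$ similarity scores whether two records describe the same entity. A natural package is a short list of rules, such as "the names and streets are similar, or the phone numbers agree." This is an *$s$-term DNF*, in which each term is a conjunction of similarity thresholds.

Arasu, Götz, and Kaushik [1] seek the package of largest recall whose precision meets a given threshold. They assume *monotonicity of precision*: more similar pairs are at least as likely to match. For $s$-term DNFs they add one term at a time, requiring the newly accepted pairs to meet the threshold. They note that this ensures precision but comes with no recall guarantee [1, Section 4.3]. We investigate what guarantee is possible, for their algorithm or any other.

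Figure 1 shows the difficulty. The non-matches accepted by one term may be accepted by all the others too. Their union is then far more precise than any one of them.

```
term 1:   ●  |  ●  |  ●  |  ●  |  ●
             |     |     |     |
term 2:   ●  |  ●  |  ●  |  ●  |  ●
             |     |     |     |
term 3:   ●  |  ●  |  ●  |  ●  |  ●
```

**Figure 1: Dots are matches. Each vertical line is one non-match, accepted by any term that spans it. This pattern has a monotone realization in four dimensions.**

**Inflation:** We compare an algorithm that is allowed error rate $\alpha\epsilon$ with the best $s$-term package of error rate $\epsilon$, and call $\alpha$ the *inflation*. Equivalently, the algorithm meets the user's precision threshold and competes with packages whose error rate is $\alpha$ times smaller than that threshold permits. The problem of [1] is the case $\alpha=1$, so our lower bounds apply to it.

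**Arbitrary algorithms:** Fix $d\ge4$ and $\delta>0$, and assume that planted cliques cannot be detected in time $N^{O(\log\log N)}$. We prove that no polynomial-time algorithm obtains a constant fraction of the optimal recall with inflation $s^{1-1/\lfloor d/2\rfloor-\delta}$. This holds for monotone instances with every label revealed. It still holds if the algorithm may use $\mathrm{poly}(s)$ terms and lose a $\mathrm{poly}(s)$ factor in recall.

We complement this with a randomized polynomial-time algorithm that, given the labels, has inflation $O(s^{1-2/d+\delta})$ and does not need monotonicity. The exponents agree for even $d$. The best earlier bound known to us in terms of $s$ is roughly linear [12].

**The greedy algorithm:** With each step solved exactly, the greedy algorithm does have a recall guarantee on monotone instances. The inflation it needs jumps from a constant to $s$ between three and four dimensions. Figure 2 collects the bounds.

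| Dimension | Algorithm | Sufficient inflation | Insufficient inflation |
|---|---|---|---|
| $d\le2$ | greedy | any constant above $1$ | |
| $d=3$ | greedy | any constant above $36$ | |
| $d\ge4$ | greedy | $(1+\delta)s$ | anything below $s$ |
| $d\ge4$ | polynomial time | $O(s^{1-2/d+\delta})$ | $s^{1-1/\lfloor d/2\rfloor-\delta}$ (conditional) |

**Figure 2: Inflation needed for a constant fraction of the optimal recall on labeled monotone instances.**

**Roadmap:** Section 2 states the problem, and Section 3 describes how we build monotone instances. Section 4 contains the lower bounds and Section 5 the algorithms. Section 6 discusses related work.

## 2. PRELIMINARIES

An *instance* consists of $n$ record pairs. Each has a similarity vector in $\mathbb R^d$, called its *location*, and is labeled a match or a non-match. Pairs may share a location. Only the order within each coordinate matters, so our instances can be rescaled to a grid in $[0,1]^d$. We write $x\preceq y$ if $x_i\le y_i$ for all $i$. The dimension $d$ is a constant.

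For a region $Z$, let $Pos(Z)$ and $Neg(Z)$ count its matches and non-matches. As in [1], recall is output size: $Recall(Z)=Pos(Z)+Neg(Z)$. The *error rate* is $Err(Z)=Neg(Z)/Recall(Z)$, taken to be $0$ if $Z$ contains no pairs.

### Problem Formulation

The *term* with *corner* $p$ is ${\uparrow}p=\{x:x\succeq p\}$. An *$s$-term package* is a union of at most $s$ terms. For $\epsilon>0$, let $opt(s,\epsilon)$ be the largest recall of an $s$-term package with error rate at most $\epsilon$.

*Definition 1.* An algorithm has *inflation* $\alpha$ and *recall fraction* $\rho$ if, given a labeled instance, $s$, and $\epsilon$, it returns an $s$-term package $Z$ with $Err(Z)\le\alpha\epsilon$ and $Recall(Z)\ge\rho\cdot opt(s,\epsilon)$. A randomized algorithm must succeed with probability at least $2/3$.

An algorithm that sees all labels can simulate a labeler and the precision and recall oracles of [1]. Our lower bounds therefore cover active learning. Our upper bounds make no attempt to save labels.

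### Stepwise Packages

*Definition 2.* A package $A_1\cup\dots\cup A_m$ is *stepwise at tolerance $\lambda$* if $Err(A_i\setminus\bigcup_{j<i}A_j)\le\lambda$ for every $i$. GREEDY$(\lambda)$ builds such a package in $s$ steps, each time choosing a permitted term that adds the most recall.

With exact oracles, the DNF algorithm of [1] always returns a stepwise package. GREEDY is that algorithm with each step solved optimally, which takes polynomial time by enumerating corners.

### Hardness Assumption

*Hypothesis 1.* For some $\gamma\in(0,1/2)$, no randomized algorithm running in time $N^{O(\log\log N)}$ distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a planted clique of size $\lceil N^\gamma\rceil$, with success probability at least $2/3$ on each.

This is implied by the Strongish Planted Clique Hypothesis [13], which excludes time $N^{o(\log N)}$. Only Theorems 2 and 3 use it.

## 3. MONOTONE INSTANCES

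*Definition 3.* An instance is *monotone* if $Err(\{x\})\ge Err(\{y\})$ for all occupied locations $x\preceq y$.

This is equivalent to [1, Definition 3], which compares two occupied regions when every point of one dominates every point of the other. One direction takes single points as regions, and the other averages.

The search procedures of [1] rely on a second property, which we call *nested precision*: $Err({\uparrow}p)\ge Err({\uparrow}p')$ whenever $p\preceq p'$. Monotonicity does not imply it.

*Example 1.* A match at $(1,0)$ and a non-match at $(0,1)$ form a monotone instance. Raising the corner from $(0,0)$ to $(0,1)$ lowers the precision from $1/2$ to $0$. □

Only Section 4.3 concerns nested precision. Elsewhere, "monotone" means Definition 3.

### Positions and Gaps

We group coordinates into pairs called *factors*. A factor with $L$ positions has three kinds of values:

- *position* $j$ is $(j,-j)$, for $1\le j\le L$;
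- *gap* $j$ is $(j,-j-1)$, for $1\le j<L$;
- the *wildcard* $*$ is $(L+1,0)$.

A term's two thresholds in a factor accept an interval of positions, and every interval can be obtained. They accept gap $j$ exactly when they accept positions $j$ and $j+1$. If they accept any value, they accept the wildcard. Unused coordinates are set to a constant.

LEMMA 1. *Suppose that for every match and every non-match, there is a factor in which the match has a position and the non-match has a gap. Then the instance is monotone.*

PROOF. Gap $j$ would dominate position $i$ only if $j+1\le i\le j$. So no non-match dominates or coincides with a match. □

## 4. LOWER BOUNDS

### 4.1 Stepwise Packages

We first realize Figure 1.

THEOREM 1. *Let $d\ge4$ and $1\le\alpha<s$. There is an $\epsilon>0$ with the following property. For every $m$ and every $\rho>0$, there is a monotone instance on which every $m$-term package that is stepwise at tolerance $\alpha\epsilon$ has recall less than $\rho\cdot opt(s,\epsilon)$.*

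PROOF. Fix an integer $\mu>\alpha/(s-\alpha)$ and set $\epsilon=1/(s\mu)$. Then $\lambda=\alpha\epsilon<1/(\mu+1)$, so $\theta=\mu\lambda/(1-\lambda)<1$.

Use one factor with $t$ positions and a second with $s$ positions, called rows. Place $\mu$ matches at each location (position, position), one non-match at each (gap, $*$), and $st\mu$ non-matches at each ($*$, gap). Lemma 1 applies. Taking one term per row accepts $st\mu$ matches and $t-1$ non-matches, so $opt(s,\epsilon)\ge st\mu$.

Let $Z_i$ be the union of the first $i$ terms of a stepwise package, and let $g_i$ count the match locations in $Z_i$. Since $Err(Z_i)\le\lambda$, we have $Neg(Z_i)\le\theta g_i<st$. Thus no term contains a location ($*$, gap), and the matches of each term lie in one row.

If term $i$ contains $j\ge1$ match locations, it contains $j-1$ non-matches. Hence $j-1\le\theta(g_{i-1}+j)$, and
$$g_i\le g_{i-1}+\frac{1+g_{i-1}}{1-\theta}.$$
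So $Recall(Z_m)\le(\mu+1)g_m$ is bounded independently of $t$. Take $t$ large. □

### 4.2 Arbitrary Algorithms

A different algorithm could easily find the rows above. We now make the terms that share non-matches hard to find.

THEOREM 2. *Fix $d\ge4$, $\delta>0$, and an integer $a\ge1$, and let $D=\lfloor d/2\rfloor$. Under Hypothesis 1, no randomized polynomial-time algorithm does the following for all monotone instances, all $\epsilon$, and all sufficiently large $s$: with probability at least $2/3$, return a package with at most $s^a$ terms, recall at least $opt(s,\epsilon)/s^a$, and error rate at most $s^{1-1/D-\delta}\epsilon$.*

#### 4.2.1 Locally Sparse Graphs

Call a graph *$(M,\Delta)$-sparse* if every nonempty subgraph on at most $M$ vertices has a vertex of degree at most $\Delta$. The next lemma is the randomized graph product argument of Manurangsi, Rubinstein, and Schramm [13]. We include a proof because our parameters differ from theirs. Logarithms are to base 2.

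LEMMA 2. *Fix $\gamma\in(0,1)$ and $c\ge1$. Let $M=\lceil\log^cN\rceil$ and $\Delta=\lceil\log N\rceil$. In randomized time $N^{O(\log\log N)}$, an $N$-vertex graph $G$ can be mapped to a graph $H$ such that, with probability $1-o(1)$:*

1. *if $G$ has a clique of size $\lceil N^\gamma\rceil$, then $H$ has a clique of size $M$;*
2. *if $G$ is drawn from $G(N,1/2)$, then $H$ is $(M,\Delta)$-sparse.*

PROOF. Let $\ell=\lceil\log\log N\rceil$. Give $H$ exactly $n_H=\lceil N^{(1-\gamma/2)\ell}\rceil$ vertices, each carrying an independent uniform $\ell$-tuple of vertices of $G$. Join two of them if the entries of their tuples together form a clique of $G$.

For (1), the number of tuples inside the clique is binomial with mean at least $N^{\gamma\ell/2}$. It exceeds $M$ with probability $1-o(1)$.

For (2), we first show that any $j\le M$ tuples have at least $\gamma j\ell/8$ distinct entries. Otherwise, at least $(1-\gamma/8)j\ell$ of their entries repeat an earlier one. Each does so with conditional probability at most $M\ell/N$. The failure probability is therefore at most
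$$\sum_{j\ge1}n_H^j\,2^{j\ell}(M\ell/N)^{(1-\gamma/8)j\ell}\le\sum_{j\ge1}\bigl(4M\ell N^{-3\gamma/8}\bigr)^{j\ell}=o(1).$$

Fix tuples with this property. If $H$ is not sparse, some set of $j\le M$ vertices admits a choice, for each member, of $\Delta$ neighbors within the set. There are at most $(n_HM^\Delta)^j=2^{O(j\Delta\ell)}$ possible sets with such choices.

Each possibility requires at least $\gamma j\ell/8$ vertices of $G$ to have at least $\gamma\Delta\ell/8-1$ specified neighbors each. It thus specifies $\Omega(j\Delta\ell^2)$ edges of $G$, and occurs with probability $2^{-\Omega(j\Delta\ell^2)}$. Since $\ell\to\infty$, the union bound is $o(1)$. □

A *cell* of $H$ is an ordered tuple $(v_1,\dots,v_D)$ of distinct, pairwise adjacent vertices.

LEMMA 3. *Given at most $m$ cells of a $(Dm,\Delta)$-sparse graph, we can assign each cell to one of its pairs $(i,v_i)$ so that no pair receives more than $\Delta^{D-1}$ cells.*

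PROOF. Order the vertices involved by repeatedly deleting one of degree at most $\Delta$. Assign each cell according to its earliest vertex. Its other entries are among the at most $\Delta$ later neighbors of that vertex. □

#### 4.2.2 The Reduction

Given $H$ and an integer $t\ge2$, use $D$ factors with $L=n_Ht$ positions each. In every factor, each vertex owns a block of $t$ consecutive positions. A gap is *inner* if it lies within a block, and *outer* otherwise. The instance is as follows.

- For each cell $(v_1,\dots,v_D)$, place one match at each of the $t^D$ tuples of positions from the corresponding blocks.
- For each factor and each gap, consider the location with that gap in that factor and wildcards elsewhere. Place $t^{D-1}$ non-matches there if the gap is inner, and $L^D$ if it is outer.

The instance has size polynomial in $L$, and it is monotone by Lemma 1.

LEMMA 4. *(1) If $H$ has a clique of size $Dk$, then $opt(k^D,Dk^{1-D})\ge k^Dt^D$.*

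*(2) If $H$ is $(Dm,\Delta)$-sparse with $\Delta\ge1$, then every $m$-term package $Z$ satisfies*
$$Pos(Z)\le\Delta^{D-1}Neg(Z)+mt^{D-1}.$$

PROOF. (1) Split the clique into sets $V_1,\dots,V_D$ of size $k$. For each cell in $V_1\times\dots\times V_D$, take the term whose intervals are its blocks. The union has $k^Dt^D$ matches and at most $Dkt^D$ non-matches.

(2) If $Z$ contains the non-matches of an outer gap, then $Neg(Z)\ge L^D\ge Pos(Z)$ and we are done. Otherwise, consider any term containing a match. It accepts every wildcard, so each of its intervals lies within one block. The term therefore belongs to a single cell.

Let $u(i,v)$ count the inner gaps of $v$ in factor $i$ whose non-matches lie in $Z$. Then $Neg(Z)=t^{D-1}\sum_{i,v}u(i,v)$. Assign the cells that have terms as in Lemma 3.

Suppose a cell has $m'$ terms and is assigned to $(i,v)$. In factor $i$, every position covered by these terms either starts one of their intervals or follows an accepted gap. So they cover at most $u(i,v)+m'$ positions there, and at most $t^{D-1}(u(i,v)+m')$ matches. Summing over cells proves the claim. □

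PROOF OF THEOREM 2. Suppose the algorithm exists. Given an $N$-vertex graph $G$, set
$$\Delta=\lceil\log N\rceil,\quad k=\lceil\Delta^{1/\delta}\rceil,\quad s=k^D,\quad \epsilon=Dk^{1-D},\quad m=s^a,\quad t=2m^2.$$
Apply Lemma 2 with $c$ large enough that $M\ge Dm$, and build the instance above. Run the algorithm twice. Accept if either output $Z$ has at most $m$ terms and satisfies
$$Recall(Z)\ge2mt^{D-1},\qquad Err(Z)\le Ds^{-\delta}.\tag{1}$$
The total time is $N^{O(\log\log N)}$.

In the planted case, Lemma 4(1) shows that a successful run has recall at least $t^D/m=2mt^{D-1}$. Its error rate is at most $s^{1-1/D-\delta}\epsilon=Ds^{-\delta}$. We accept with probability at least $8/9-o(1)$.

In the random case, $H$ is sparse with probability $1-o(1)$. Lemma 4(2) and the first condition in (1) then give
$$Recall(Z)\le2\Delta^{D-1}Neg(Z)+Recall(Z)/2,$$
so $Err(Z)\ge1/(4\Delta^{D-1})$. But $Ds^{-\delta}\le D\Delta^{-D}$, which is smaller for large $N$, so we reject. This contradicts Hypothesis 1. □

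### 4.3 Nested Precision

Nested precision is the property under which the search of [1] finds the best single term. At the cost of two dimensions, we can impose it as well.

THEOREM 3. *Fix $d\ge6$ and $\delta,\rho>0$, and let $D=\lfloor d/2\rfloor-1$. Under Hypothesis 1, no randomized polynomial-time algorithm has inflation $s^{1-1/D-\delta}$ and recall fraction $\rho$ for all large $s$, even on monotone instances with nested precision.*

PROOF. We first build a *base instance* from $H$. It has $D$ factors with $L=n_H$ positions, one per vertex. Let $Q=D+L^D$ and $W=Q^2(DL+Q^2)$. Place one match at every tuple of positions and $D$ matches at $(*,\dots,*)$. Place three types of non-matches:

- (a) one at each location with a position in one factor and wildcards elsewhere;
- (b) $Q$ at each tuple of positions that is not a cell;
- (c) $WQ^j$ at each location with one gap, $j$ positions, and $D-1-j$ wildcards, for $0\le j<D$.

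*Nested precision.* A term that contains any pair accepts all wildcards. If its intervals have sizes $n_1,\dots,n_D$, it contains $P=D+\prod_in_i\le Q$ matches. It contains $W\sum_i\Psi_i$ non-matches of type (c), where
$$\Psi_i=\max(n_i-1,0)\prod_{j\ne i}(1+Qn_j).$$
It suffices to show that $Neg/Pos$ does not decrease when one interval gains one position.

Suppose all sizes are at most $1$ afterwards. The old ratio is $j/D$ for some $j\le D-1$. The new ratio is $(j+1)/D$ if $j<D-1$. If $j=D-1$, it is at least $D/(D+1)\ge j/D$.

Suppose instead that some size is at least $2$ afterwards. For $0\le\pi<Q$, both $(x-1)/(D+\pi x)$ and $(1+Qx)/(D+\pi x)$ strictly increase in $x\ge0$. So no $\Psi_i/P$ decreases, and $\Psi_i/P$ strictly increases if the new $n_i$ is at least $2$. The increase is at least $1/Q^2$, since the denominators are at most $Q$. Type (c) therefore raises the ratio by at least $DL+Q^2$. This is at least the entire old contribution of types (a) and (b).

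*Monotonicity.* Add a factor with $t=sQ$ positions. Copy every base match to each of its positions and every base non-match to each of its gaps. Lemma 1 now applies. A term accepting $j\ge1$ positions of the new factor has its base ratio multiplied by $1-1/j$, and a term accepting none contains no pairs. So nested precision is preserved.

*Planted case.* If $H$ has a clique of size $Dk$, choose $s=k^D$ cells as in Lemma 4(1) and accept the whole new factor. This gives at least $st$ matches and at most $Dkt$ non-matches. Thus $opt(s,Dk^{1-D})\ge st$.

*Random case.* Suppose $H$ is $(Ds,\Delta)$-sparse. Every $s$-term base package satisfies $Pos\le\Delta^{D-1}Neg+D$. This is immediate if it contains a non-match of type (b) or (c), since then $Neg\ge Q$. Otherwise each term contains at most one tuple of positions, and that tuple is a cell. Lemma 3 charges these cells to accepted non-matches of type (a).

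Now consider an $s$-term package $Z$ in the full instance. At most $s$ positions of the new factor start an interval, and they contribute at most $sQ=t$ matches. At any other position, every term accepting it also accepts the preceding gap. Applying the base inequality to these terms and summing over positions gives
$$Pos(Z)\le\Delta^{D-1}Neg(Z)+(D+1)t.$$
For large $s$, recall at least $\rho st$ therefore forces $Err(Z)\ge1/(4\Delta^{D-1})$. The distinguisher of Theorem 2 now works with $m=s$, the present $t$, and recall threshold $\rho st$. □

## 5. ALGORITHMS

### 5.1 Matching the Lower Bound in Even Dimensions

THEOREM 4. *Fix $d\ge2$ and $\delta>0$, and let $h=\lceil2/(d\delta)\rceil$. There is a randomized algorithm running in time $n^{O(dh)}$ with inflation $O(s^{1-2/d+\delta})$ and recall fraction $1/(6(h+1))$ on all labeled instances, monotone or not.*

We arrange the optimal terms in a hierarchy of constant depth, in which each group pays once for a simple region shared by its members. We then search all such hierarchies with one linear program.

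Assume $s\le n$ and $r=opt(s,\epsilon)>0$. Let $U$ be an optimal package and $B=\epsilon r$, so that $Neg(U)\le B$. We may assume that every coordinate of a corner of $U$ occurs in the data.

#### 5.1.1 Sharing Non-Matches

*Definition 4.* The *core* of a box $[l,u]$ is the $d$-term package
$$\bigcup_{i=1}^d{\uparrow}(u_1,\dots,u_{i-1},l_i,u_{i+1},\dots,u_d).$$
The core of a nonempty set of corners is the core of its bounding box.

The core of $\{p\}$ is ${\uparrow}p$. The core of any set of corners of $U$ lies in $U$, because its $i$th term lies above a corner attaining $l_i$.

Set $q=\lceil s^{1/(dh)}\rceil$ and $\Lambda=hd^2q^{(d-2)h+2}=O(s^{1-2/d+\delta})$.

LEMMA 5. *The corners of $U$ have a hierarchical partition of depth $h$, with singleton leaves, that has the following property. Let $Z_v$ be the core of node $v$, except that $Z_{root}=\emptyset$. Then every point lies in $Z_v\setminus Z_{parent(v)}$ for at most $\Lambda$ nodes $v$.*

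PROOF. To form the children of a set, sort it by coordinate 1 and split it into $q$ consecutive parts of nearly equal size. Split each part likewise by coordinate 2, and continue through coordinate $d$. Discard empty parts. After $h$ rounds all sets are singletons, since $q^{dh}\ge s$.

Say that $x$ *cuts* a set with bounding box $[l,u]$ in direction $i$ if $l_i\le x_i<u_i$. Cutting a set implies cutting its supersets. When a set is split by coordinate $i$, the point $x$ cuts at most one part in direction $i$. Hence $x$ cuts at most $q^{(d-2)j}$ nodes of depth $j$ in both of two given directions.

Suppose $x\in Z_v\setminus Z_{parent(v)}$, where the parent is not the root and has box $[l,u]$. Then $x\succeq l$. Since $x$ is outside the parent's core, $x_i<u_i$ for at least two indices $i$. So $x$ cuts the parent in two directions.

Allowing also for the root, there are at most $d^2q^{(d-2)j}$ possible parents at depth $j<h$. Each has at most $q^d$ children. The sum over $j$ is at most $\Lambda$. □

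#### 5.1.2 Searching All Hierarchies

Build a tree $\mathcal T$ whose nodes of depth $j\le h$ are the sequences of $j$ boxes with coordinates from the data. At depth $h$ the last box must be a single point. Only depth-$h$ nodes are called leaves.

Let $Z_v$ be the core of the last box of $v$, with $Z_{root}=\emptyset$. Give each non-root node the cost $c_v=Neg(Z_v\setminus Z_{parent(v)})$. Delete every node of cost above $B$, along with its descendants. The tree has size $n^{O(dh)}$.

Each leaf represents a term. The union of any set of these terms has at most as many non-matches as the total cost of the nodes on their root paths. By Lemma 5, $U$ is represented by a subtree with at most $s$ leaves and cost at most $\Lambda B$. None of its nodes is deleted, since their cores lie in $U$.

We use a variable $y_v\ge0$ for each node, and a variable $f_{x\ell}\ge0$ for each leaf $\ell$ and record pair $x\in Z_\ell$. Maximize $\sum_{x,\ell} f_{x\ell}$ subject to
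$$y_{root}=1,\qquad y_v\le y_{parent(v)},\qquad\sum_{\ell}y_\ell\le s,\qquad\sum_vc_vy_v\le\Lambda B,$$
$$\sum_{\ell\text{ at or below }v}f_{x\ell}\le y_v\quad\text{for all }x,v.$$
The subtree for $U$ shows that the optimum is at least $r$.

PROOF OF THEOREM 4. Round as Garg, Konjevod, and Ravi [11] do: keep the root, and independently keep each child $v$ of a kept node with probability $y_v/y_{parent(v)}$. Node $v$ is then kept with probability $y_v$.

Fix a pair $x$. Let $z=\sum_\ell f_{x\ell}$ and $X=\sum_{\ell\text{ kept}}f_{x\ell}/y_\ell$. Then $\mathbb EX=z$. Grouping pairs of leaves by their lowest common ancestor gives
$$\mathbb EX^2=\sum_{\ell,\ell'}\frac{f_{x\ell}f_{x\ell'}}{y_{lca(\ell,\ell')}}\le(h+1)z,$$
where the sum is over leaves with positive $f$. By Cauchy–Schwarz, $x$ is covered with probability at least $z/(h+1)$. So the recall $R$ of all kept leaves together satisfies $\mathbb ER\ge r/(h+1)$.

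Define
$$W=\frac{\text{number of kept leaves}}{s}+\frac{\text{cost of kept nodes}}{\Lambda B},\qquad Y=R-\frac{r(W+1)}{6(h+1)}.$$
Since $\mathbb EW\le2$, we have $\mathbb EY\ge r/(2(h+1))$. Also $Y\le n$. Hence $Y>0$ with probability at least $1/(2(h+1)n)$.

List the kept leaves in depth-first order. Charge each node on their root paths to the first kept leaf at or below it. No leaf receives more than $hB$. Cut the list after every $s$th leaf, and also whenever the running charge reaches a new positive multiple of $\Lambda B$. This produces at most $W+1$ blocks, each with at most $s$ leaves and charge at most $(\Lambda+h)B$.

A node that lies above a block but is charged elsewhere is an ancestor of the block's first leaf. These nodes cost at most $hB$ in total. So every block accepts at most $(\Lambda+2h)B$ non-matches. When $Y>0$, some block has recall at least $r/(6(h+1))$, and its error rate is at most
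$$6(h+1)(\Lambda+2h)\,\epsilon.$$

The algorithm tries every $r\in\{1,\dots,n\}$ and repeats the rounding $O(hn)$ times for each. It returns the block of largest recall that meets this error bound, or the empty package if there is none. □

### 5.2 Analysis of the Greedy Algorithm

THEOREM 5. *GREEDY$(\alpha\epsilon)$ has inflation $\alpha$ and the following recall fractions:*

1. *$(1-1/e)(1-s/\alpha)$ on all instances, for $\alpha>s$;*
2. *$(1-1/e)(1-1/\alpha)$ on monotone instances with $d\le2$, for $\alpha>1$;*
3. *$(1-e^{-1/16})(1-36/\alpha)$ on monotone instances with $d=3$, for $\alpha>36$.*

Part 1 shows that the threshold $s$ in Theorem 1 is exact.

Let $\lambda=\alpha\epsilon$, and give each region the weight $w(Z)=\lambda\,Recall(Z)-Neg(Z)$. Call a location *good* if its weight is positive and *bad* if it is negative. Write $w=g-b$, where $g\ge0$ comes from the good locations and $b\ge0$ from the bad ones.

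A region has error rate at most $\lambda$ exactly when $g\ge b$ on it. Also $g(Z)\le\lambda\,Recall(Z)$. In a monotone instance, no bad location dominates a good one.

*Definition 5.* An *$(m,\kappa)$-cover* of a package $U$ is a family of at most $m$ terms $C_j$ that together contain every good location of $U$ and satisfy $\sum_jb(C_j)\le\kappa\,b(U)$.

LEMMA 6. *Suppose $Err(U)\le\epsilon$ and $U$ has an $(m,\kappa)$-cover, where $m\ge s$ and $1\le\kappa<\alpha$. Let $r^*=(1-\kappa/\alpha)Recall(U)$. Then GREEDY$(\lambda)$ has recall at least $(1-e^{-s/m})r^*$. Moreover, some $s$-term package that is stepwise at tolerance $\lambda$ has recall at least $(s/m)r^*$.*

PROOF. At each location, $g-\kappa b\ge\lambda\,Recall-\kappa\,Neg$, as one checks for either sign of $w$. Summing over $U$ gives $g(U)-\kappa b(U)\ge\lambda r^*$. For the current greedy package $Z$,
$$\sum_jw(C_j\setminus Z)\ge g(U)-g(Z)-\kappa b(U)\ge\lambda\,(r^*-Recall(Z)).$$
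If the right side is positive, some $C_j$ is permitted and adds recall at least $(r^*-Recall(Z))/m$. After $s$ steps the shortfall is at most $(1-1/m)^sr^*$. This proves the first claim.

For the second, pad the cover to $m$ terms with empty ones and choose $s$ of them uniformly. For some choice $J$,
$$g\Bigl(\bigcup_{j\in J}C_j\Bigr)-\sum_{j\in J}b(C_j)\ge(s/m)\lambda r^*.$$
Scan these terms and keep each one that is permitted when reached. Skipping $C_j$ loses good weight less than $b(C_j)$. So the resulting package $Z$ has $\lambda\,Recall(Z)\ge g(Z)\ge(s/m)\lambda r^*$. □

The terms of an optimal package form an $(s,s)$-cover of it. This proves Theorem 5(1).

#### 5.2.1 Two Dimensions

LEMMA 7. *In a monotone instance with $d\le2$, every $s$-term package $U$ has an $(s,1)$-cover.*

PROOF. We may take $d=2$. Sort the minimal good locations of $U$ by increasing first coordinate, so that the second coordinate decreases. Each term of $U$ contains a consecutive stretch of this list. We can therefore partition the list into at most $s$ consecutive groups, each inside one term.

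For each group, take the smallest term containing it. These terms lie in $U$ and cover its good locations. A point in two of them dominates the last location of the earlier group, so it is not bad. □

Lemmas 6 and 7 prove Theorem 5(2).

#### 5.2.2 Three Dimensions

Here we split the terms so that they avoid a random sample of bad locations, following the method of Clarkson and Shor [10].

LEMMA 8. *In a monotone instance with $d=3$, every $s$-term package $U$ has a $(2s+14t,\ 28+8s/t)$-cover, for every integer $t\ge1$.*

PROOF. If $b(U)=0$, use the terms of $U$. Otherwise proceed as follows.

*Removing ties.* In each coordinate, sort the corners of $U$ together with the good and bad locations. Break ties by putting corners first and bad locations last. Replace each value by twice its rank. Membership in the terms of $U$ is unchanged, and still no bad location dominates a good one.

A cover in the new coordinates gives one in the old. Replace each term by the smallest original term containing the good locations it covered, or discard it if there are none. By the tie-breaking rule, this adds no bad location.

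*Splitting terms.* For a set $R$ of bad locations, let $M(R)$ be the set of minimal elements of
$$\{z\in\mathbb Z^3\cap U:\ z\not\preceq o\text{ for all }o\in R\}.$$
The terms ${\uparrow}z$ with $z\in M(R)$ lie in $U$ and cover its good locations.

Let $z\in M(R)$ and let $p\preceq z$ be a corner of $U$. If $z_i>p_i$, then lowering $z_i$ by one stays in $U$. By minimality, some $o\in R$ has $o_i=z_i-1$ and $o_j\ge z_j$ for $j\ne i$. This $o$ is unique, and we call it the *$i$-blocker* of $z$. In particular, $z_i$ is odd. Thus:

> Every odd coordinate of $z$ has a blocker, and every even coordinate of $z$ agrees with every corner below $z$.

We claim that
$$|M(R)|\le2s+7|R|.\tag{2}$$
Below, $\{i,j,k\}=\{1,2,3\}$.

First suppose that $z_i$ and $z_j$ are odd. Their blockers $o$ and $o'$ are distinct, and we name the indices so that $o_k<o'_k$. Then $z_i=o_i+1$ and
$$z_j=1+\max\{o''_j:\ o''\in R,\ o''_i>o_i,\ o''_k>o_k\}.$$
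Indeed, every such $o''$ has $o''_j<z_j$, since otherwise it would dominate $z$, and $o'$ attains $z_j-1$. So $(o,i,j)$ determines two coordinates of $z$, and minimality determines the third. There are at most $6|R|$ such elements.

Every other element lies above a corner $p$ and agrees with it in at least two coordinates. By minimality, each $p$ has at most three such elements. Call $p$ *full* if it has three, in which case it has one for each choice of odd coordinate. A full corner lies below a member of $R$, namely any blocker of these elements.

Two full corners $p,p'$ cannot lie below the same $o\in R$. Suppose they do, and name them so that $p'_j<p_j$ and $p'_k<p_k$. Let $z$ be the element of $p$ with odd coordinate $i$. Since $z\not\preceq o$, we have $z_i>o_i\ge p'_i$, so $p'\preceq z$. But $z_j=p_j$ is even and differs from $p'_j$, a contradiction. So at most $|R|$ corners are full, and (2) follows.

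*Sampling.* Draw $o_1,o_2,\dots$ independently from the bad locations of $U$, with probabilities proportional to $b$. Let $M_j=M(\{o_1,\dots,o_j\})$.

An element of $M_j$ is already in $M_{j-1}$ if its blockers were all drawn before step $j$. It has at most three blockers. By symmetry of the draws and (2), the expected number of elements created at step $j$ is at most $3(2s+7j)/j$.

Every element removed in steps $t+1,\dots,2t$ was in $M_t$ or was created in these steps. So the expected number of removals is at most $4(2s+7t)$. For some $j\in\{t,\dots,2t-1\}$, the expected number at step $j+1$ is therefore at most $28+8s/t$.

Given $M_j$, an element $z$ is removed whenever $o_{j+1}\succeq z$, which has probability $b({\uparrow}z)/b(U)$. Hence some outcome satisfies
$$\sum_{z\in M_j}b({\uparrow}z)\le(28+8s/t)\,b(U).$$
By (2), $|M_j|\le2s+14t$. □

Taking $t=s$ gives a $(16s,36)$-cover, which proves Theorem 5(3).

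### 5.3 The Best Stepwise Package in Three Dimensions

For $d\le2$, Lemmas 6 and 7 show that the best stepwise package approaches the optimal recall as $\alpha$ grows. For $d\ge4$, Theorem 1 shows that no constant $\alpha$ guarantees any positive fraction. For $d=3$, the limit is one half.

THEOREM 6. *On monotone instances with $d=3$, some $s$-term package that is stepwise at tolerance $\alpha\epsilon$ has recall at least $(1/2-O(\alpha^{-1/2}))\,opt(s,\epsilon)$. Conversely, for $\alpha\ge1$ and $s\ge2\alpha$, there are such an instance and an $\epsilon$ for which every such package has recall less than $opt(s,\epsilon)/2$.*

PROOF. For the first claim we may assume $\alpha$ is large, and we apply Lemma 6. If $s\le\sqrt\alpha$, use the $(s,s)$-cover. Otherwise use Lemma 8 with $t=\lceil s/\sqrt\alpha\rceil$, which gives $m\le2s(1+14/\sqrt\alpha)$ and $\kappa\le28+8\sqrt\alpha$.

For the converse, place one match at each of $(i,1,-i)$ and $(i,-i,1)$, for $1\le i\le s$. Place one non-match at $o=(s,0,0)$. Place $2s$ non-matches at each of the *heavy* locations $(i,1,-i-1)$ and $(i,-i-1,1)$, for $1\le i<s$. No non-match dominates a match.

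The terms ${\uparrow}(i,-i,-i)$ accept all the matches and $o$, but no heavy location. With $\epsilon=1/(2s+1)$, we have $opt(s,\epsilon)\ge2s+1$ and $\alpha\epsilon<1/3$.

A stepwise package contains no heavy location, since its error rate would be at least $1/2$. A term containing matches with indices $i<i'$ contains a heavy location of index $i$. So each term contains matches of only one index.

The first term to contain $o$ would then add a region with error rate at least $1/3$, so no term contains $o$. A term with both matches of one index does contain $o$. Each term therefore accepts at most one pair, and the recall is at most $s$. □

## 6. RELATED WORK

Earlier work relevant to this paper concerns (1) learning record matching packages, (2) finding unions with few errors, and (3) the techniques in our proofs.

Disjunctive rules were used for record matching by Chaudhuri *et al.* [7] and for blocking by Bilenko *et al.* [5]. Our objective, the monotonicity assumption, and the greedy rule come from Arasu *et al.* [1]. Bellare *et al.* [3] reduce precision-constrained active learning to calls to a black-box learner. Our lower bounds concern computation and persist after all labels are known. Tao [15, 16] studies label costs for monotone classifiers of unrestricted size, with the number of misclassified pairs as the objective.

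The closest guarantees we know come from work on abduction, which seeks a DNF of large support and small conditional error. Zhang *et al.* [17] obtain error inflation roughly the square root of the number of candidate terms. Juba *et al.* [12] obtain inflation roughly linear in the number of target terms, and Theorem 5(1) is a bound of that kind. Theorem 4 makes the dependence sublinear in fixed dimension, while keeping $s$ terms and a constant fraction of the recall. General algorithms for Minimum $k$-Union [8] and Red-Blue Set Cover [9] have ratios polynomial in the number of candidate sets. Geometric maximum coverage [2, 4] has no constraint on the errors of the union.

Manurangsi *et al.* [13] prove square-root hardness for Smallest $k$-Edge Subgraph under their planted clique hypothesis. This is the combinatorial ancestor of the case $D=2$ of Theorem 2, and Lemma 2 adapts their argument. Our reduction adds the embedding into monotone instances in the dimension that matches our upper bound. The count in Lemma 5 resembles the treatment of $(d-2)$-dimensional faces in algorithms for Klee's measure problem [6, 14]. The tree rounding is from [11], and the sampling in Lemma 8 follows [10].

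## 7. CONCLUSION

We showed how the number of similarity dimensions limits recall guarantees for $s$-term packages. On monotone instances, the greedy rule of [1] with exact steps needs only constant inflation up to three dimensions, and has threshold exactly $s$ from four dimensions on. Under a planted clique hypothesis, the best exponent for polynomial-time algorithms is $1-2/d$ in every even dimension $d\ge4$.

Two gaps remain. For odd $d\ge5$, we only place the exponent between $1-2/(d-1)$ and $1-2/d$. When nested precision is also assumed, our lower bound uses two extra dimensions, and we do not know whether they are needed.
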